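# Error Exponents of Convex Edge-Preserving Regularization in Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately each convex edge-preserving potential reconstructs an image from noisy projections. The setting is the continuous planar Radon transform with Gaussian white noise of level $\varepsilon$. The image is piecewise constant, and its edges have bounded curvature, with finitely many corners and transversal junctions. With the best parameters, the worst-case squared error is $\varepsilon^{\kappa+o(1)}$, where $\kappa$ depends on the potential only through a growth index $\alpha\in[1,2]$. If $\alpha>1$, then $\kappa=(4\alpha+4)/(11\alpha+2)$, which is less than $8/13$. At $\alpha=1$ the exponent jumps. It equals $2/3$ when the potential is summed over finitely many clique directions, and it equals the minimax value $4/5$ when the potential is applied to the norm of the gradient. The first two exponents are exact for every single image of the class that has a curved edge, even if the parameters are chosen with knowledge of that image. Nonconvex potentials and finite pixel grids are not treated.

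## I. Introduction

Reconstructing an image from its projections is an ill-posed problem. The usual remedy adds to the least-squares criterion a sum of potentials $\varphi$ of the image derivatives. A quadratic potential blurs the edges, and many alternatives have been proposed.

Charbonnier, Blanc-Féraud, Aubert and Barlaud [1] asked which potentials preserve edges. Their answer is that the *weighting function* $\varphi'(t)/2t$ should decrease from a finite value to zero. They obtained it from a local reading of the normal equations, which they describe as heuristic. They also observed that noise can produce large gradients, and they left the theoretical comparison of potentials for future work.

Candès and Donoho [2] supplied a scale on which to make this comparison. For images with $C^2$ edges, linear Radon inversion has squared error of order $\varepsilon^{1/2}$, and wavelet shrinkage has error $\varepsilon^{2/3}$. The optimal exponent is $4/5$. Curvelet shrinkage attains it, and shearlets are also nearly optimal [3].

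Less is known about variational methods. Del Álamo and Munk [4] obtain the exponent $2/3$ on bounded subsets of $BV\cap L^\infty$, using total variation with a multiscale constraint. There are risk bounds for total variation denoising [5], [6], error bounds under source conditions and deterministic noise [7], [8], and qualitative results on the edges of minimizers [9]. To our knowledge, none of these works determines the error of penalized least squares as a function of the potential. This paper does so for convex potentials, in the white-noise model and for the piecewise constant images of Section II.

Our first contribution is an exact law for potentials whose growth index $\alpha$ exceeds one. These include smoothed versions of the generalized Gaussian potentials of [10]. The exponent is $(4\alpha+4)/(11\alpha+2)$. All of them are therefore polynomially worse than wavelet shrinkage. Some potentials that satisfy the edge-preservation conditions of [1] have the same exponent as the quadratic.

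Our second contribution concerns the clique structure used in [1]. With finitely many clique directions, no convex potential and no choice of parameters improves on $2/3$ for an image with a curved edge. Potentials of index one attain $2/3$.

Our third contribution completes the classification. In the rotation-invariant model, every potential of index one attains $4/5$, also in the presence of corners and junctions.

Section II defines the model and the index. Section III treats $\alpha>1$, and Section IV treats $\alpha=1$. Section V concludes. The proofs are in the appendices.

## II. Edge-Preserving Regularization in Tomography

### A. Regularized Reconstruction

Let $\Omega$ be the unit disc, and let $\mathcal X$ be the space of functions in $BV(\mathbb R^2)$ that vanish outside $\Omega$. The data are

$$p=Rf+\varepsilon W,\tag{1}$$

where $R$ is the Radon transform and $W$ is white noise on $\mathbb R\times[0,\pi)$. The estimate $\hat f$ minimizes over $\mathcal X$ the criterion

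$$J(u)=\tfrac12\|Ru\|^2-\langle p,Ru\rangle+\Theta(u),\qquad \Theta(u)=\int_{\mathbb R^2}\mathbf F(Du).\tag{2}$$

As in [1], there is a weight $\lambda>0$ and a scale $\delta>0$. We put $F(t)=\lambda^2\varphi(t/\delta)$ and consider two models:

$$\text{clique model: }\ \mathbf F(\xi)=\sum_jF(n_j\cdot\xi),\qquad\quad \text{isotropic model: }\ \mathbf F(\xi)=F(|\xi|).\tag{3}$$

The $n_j$ are finitely many unit vectors that span the plane. With the horizontal, vertical and diagonal directions, the clique model is the continuous form of the criterion of [1]. The isotropic model has the form used in total variation regularization [11].

Jumps are charged at the asymptotic slope of $F$, which may be infinite [12]. Appendix A defines the noise term in (2) and shows that $\hat f$ exists and is unique.

### B. Potentials and Their Index

We call $\varphi$ *admissible* if:

- it is even, convex and continuously differentiable, with $\varphi(0)=0$;
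- $\varphi'(t)/2t$ is nonincreasing on $(0,\infty)$, with a finite positive limit at $0$.

This class contains every convex potential that satisfies the conditions of [1]. It also contains the Huber and quadratic potentials. For $a\ge1$ and $t\ge0$,

$$aF(t)\le F(at)\le a^2F(t),\qquad F(t)\le tF'(t)\le2F(t),\qquad F'(at)\le aF'(t),\tag{4}$$

and $F(\sqrt{\,\cdot\,})$ is concave. In both models, $\mathbf F(\xi)$ is comparable to $F(|\xi|)$.

The *index* of $\varphi$ is its lower Matuszewska–Orlicz index [13]:

$$\alpha=\lim_{a\to\infty}\frac{\log\varphi_*(a)}{\log a}\in[1,2],\qquad \varphi_*(a)=\inf_{t>0}\frac{\varphi(at)}{\varphi(t)}.$$

Since $\varphi_*(ab)\ge\varphi_*(a)\varphi_*(b)$, the limit exists. For every $q<\alpha$,

$$c_q\,a^q\le\varphi_*(a)\le a^\alpha\qquad(a\ge1).\tag{5}$$

### C. Images

Fix $K\ge10$. The class $\mathcal F_K$ consists of the functions $f\in\mathcal X$ with $|f|\le K$ that are constant on each component of $\mathbb R^2\setminus\Gamma$, for some nonempty edge set $\Gamma$ of the following kind.

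a) $\Gamma$ lies in the disc of radius $1-1/K$. It is a union of at most $K$ arcs, each of length at most $K$.

b) The unit tangent of each arc is $K$-Lipschitz in arc length. The length of any subarc is at most $K$ times its chord.

c) The set $\mathcal C$ of endpoints meets each arc only at its ends. If $x$ and $y$ lie on different arcs, then $|x-y|\ge\operatorname{dist}(x,\mathcal C)/K$.

Closed curves are cut into several arcs. Polygons, and phantoms made of ellipses whose boundaries are disjoint or cross transversally, belong to $\mathcal F_K$ for some $K$.

We say that $f$ has an *oblique edge* if it jumps across an arc whose tangent, at some point, is parallel to none of the $n_j$. Every curved edge is oblique.

Throughout, $L=\log(1/\varepsilon)$. We write $A\lesssim B$ for $A\le CL^CB$. Constants never depend on $\varepsilon$, $\lambda$ or $\delta$. "With high probability" means with probability tending to one as $\varepsilon\to0$.

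## III. Potentials of Index Greater Than One

*Theorem 1:* Let $\varphi$ be admissible with index $\alpha>1$, take either model in (3), and put

$$\kappa_\alpha=\frac{4\alpha+4}{11\alpha+2}.$$

1) There are $\lambda,\delta$, depending only on $\varepsilon$ and $\varphi$, such that with high probability $\|\hat f-f\|_2^2\lesssim\varepsilon^{\kappa_\alpha}$ for all $f\in\mathcal F_K$.

2) Let $f\in\mathcal F_K$ be nonzero and let $\kappa>\kappa_\alpha$. With high probability, $\|\hat f-f\|_2^2>\varepsilon^\kappa$ for all $\lambda,\delta>0$ simultaneously.

Part 1 is proved in Appendix B, and part 2 in Appendix C.

The exponent comes from two competing requirements. Suppose that a squared error $e$ is wanted. In flat regions, the noise must be removed at lengths below $r=(\varepsilon^2/e)^{1/3}$. This requires $F(\sqrt e/r)\gtrsim er$. At the same time, an edge must not be spread over a width greater than $e$. This requires $F(1/e)\lesssim e$. The two parameters can meet both requirements only if $\varphi$ grows slowly enough between the two slopes, and that growth is what $\alpha$ measures.

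## IV. Potentials of Index One

### A. The Clique Model

*Theorem 2:* Let $\varphi$ be admissible and take the clique model.

1) If $\alpha=1$, there are $\lambda,\delta$, depending only on $\varepsilon$ and $\varphi$, such that with high probability $\|\hat f-f\|_2^2\lesssim\varepsilon^{2/3}$ for all $f\in\mathcal F_K$.

2) For any $\alpha$, let $f\in\mathcal F_K$ have an oblique edge and let $\kappa>2/3$. With high probability, $\|\hat f-f\|_2^2>\varepsilon^\kappa$ for all $\lambda,\delta>0$ simultaneously.

Part 1 is proved in Appendix D, and part 2 in Appendix C.

The obstruction is geometric. A function can be convex in every clique direction and concave along an oblique edge. Raising the image to such a function puts a small bump on the edge at no cost, whatever the convex potential. The noise is then free to roughen the edge.

### B. The Isotropic Model

*Theorem 3:* Let $\varphi$ be admissible with $\alpha=1$, and take the isotropic model.

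1) There are $\lambda,\delta$, depending only on $\varepsilon$ and $\varphi$, such that with high probability
$$\|\hat f-f\|_1+\|\hat f-f\|_2^2\lesssim\varepsilon^{4/5}\quad\text{for all }f\in\mathcal F_K.$$

2) For every estimator based on (1), there is an $f\in\mathcal F_K$ for which the squared error exceeds $c\,\varepsilon^{4/5}L^{-2/5}$ with probability at least $c$.

The proof is in Appendix D. Part 2 is the lower bound of [2], which we verify for our class.

The proof of part 1 tests the estimate against an extension of the normal to the edges. This device is familiar from Bregman-distance estimates [7], [8] and from relative entropies for interfaces [14]. Corners require a weight that vanishes on $\mathcal C$ and keeps the data term nonnegative. We borrow it from Lieb's bound on the ionization of molecules [15]; see also [16].

### C. Remarks

Table I applies the three theorems.

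**TABLE I.** Exponent of the squared error with the best parameters

| Potential $\varphi(t)$, $t\ge0$ | Index | Clique model | Isotropic model |
|---|---|---|---|
| $\varphi_{HS}=2\sqrt{1+t^2}-2$ | 1 | 2/3 | 4/5 |
| $\varphi_{GR}=2\log\cosh t$ | 1 | 2/3 | 4/5 |
| $t\log(1+t)$ | 1 | 2/3 | 4/5 |
| $(1+t^2)^{q/2}-1$, $1<q<2$ | $q$ | $\frac{4q+4}{11q+2}$ | $\frac{4q+4}{11q+2}$ |
| $\int_0^t 2s\,ds/\log(2+s)$ | 2 | 1/2 | 1/2 |
| $t^2$ | 2 | 1/2 | 1/2 |

First, an admissible potential attains the minimax exponent if and only if its index is one and the model is isotropic.

Second, the weighting function in the fifth row decreases strictly to zero, as [1] requires. Its exponent is nevertheless that of the quadratic.

Third, $\kappa_\alpha\to8/13$ as $\alpha\downarrow1$. A power slightly above one is thus not asymptotically equivalent to linear growth. A logarithmic excess, as in the third row, does not change the exponent.

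Finally, for $\alpha=1$ we use parameters that make $F$ very close to a multiple of $|t|$. We do not try to find the largest usable $\delta$.

## V. Conclusion

For convex potentials and piecewise constant images in the continuous white-noise model, the comparison of potentials proposed in [1] is now settled at the level of exponents. Two things determine the exponent: the growth index of the potential and, at index one, whether the criterion is rotation invariant. The proofs use convexity throughout, so the nonconvex potentials of [1] remain to be classified.

## Appendix A: Noise and Optimality Conditions

We write $u=\hat f$ and $v=u-f$. The distances to $\Gamma$ and to $\mathcal C$ are $d$ and $d_0$. The total mass of $|D\psi|$ is $\|D\psi\|$. Discs are written $B_t$ and balls of $\mathbb R^3$ are written $\mathbb B_t$. The function $k_t$ is a standard mollifier supported in $B_t$. We take $\varepsilon$ small.

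We use the Sobolev inequalities $\|\psi\|_2\le C\|D\psi\|$ and $\|R\psi\|\le C\|\psi\|_{4/3}$. Conditions a) and b) give

$$|\{d<s\}\cap B_t(x)|\le Cst.\tag{A1}$$

The operator $R^*R$ has kernel $1/|x-y|$. We regard the image plane as a plane in $\mathbb R^3$, and extend $U=R^*Rv$ to the Newtonian potential of $v$. Then

$$4\pi\int v\Psi=\int_{\mathbb R^3}\nabla U\cdot\nabla\Psi,\qquad \int_{\mathbb R^3}|\nabla U|^2=4\pi\|Rv\|^2,\tag{A2}$$

for every compactly supported $\Psi\in H^1(\mathbb R^3)$.

Identify $\theta$ with a unit vector and, following Chentsov [17], put

$$X(x)=\int_0^\pi\!\!\int_0^{x\cdot\theta}\theta\,W(ds,d\theta).$$

Then $E|X(x)-X(y)|^2=2|x-y|$. By the modulus of continuity of Gaussian fields [18], there is an almost surely finite $H_0$ such that

$$|X(x)-X(y)|\le H_0\sqrt{t\log(2/t)}\qquad(x,y\in B_4,\ |x-y|\le t\le1).$$

Stochastic Fubini gives $\langle W,R\psi\rangle=-\int X\cdot D\psi$ for each $\psi\in\mathcal X$. We take the right side as the definition for all $\psi$ at once, and call it $\zeta(\psi)$.

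This functional is weak-* continuous. By compactness and the injectivity of $R$, we have $|\zeta(\psi)|\le\eta\|D\psi\|+C_\eta\|R\psi\|$ for every $\eta>0$, with a random constant $C_\eta$. Thus $J$ is coercive, lower semicontinuous and strictly convex, and it has a unique minimizer.

*Lemma 1:* Let $\rho=\varepsilon^{40}$. With high probability, for all $\psi\in\mathcal X$ and $s\in[\rho,1]$,

$$|\zeta(\psi)|\le CL\big(s^{-1/2}\|\psi\|_1+s^{1/2}\|D\psi\|\big).\tag{A3}$$

Moreover, fix a grid of squares $S$ of side $\ell\in[\varepsilon,1/4]$, and let $S^*$ be the concentric discs of radius $2\ell$. With high probability, for all $\psi\in\mathcal X$ and all unit vectors $\tau_S$,

$$|\zeta(\psi)|\le CL\Big(\ell^{-1/2}\|\psi\|_1+\ell^{1/2}\sum_S|\tau_S\cdot D\psi|(S^*)+\rho^{1/2}\|D\psi\|\Big).\tag{A4}$$

*Proof:* With high probability $H_0\le\sqrt L$. Then $X_s=X*k_s$ satisfies $|X-X_s|\le CLs^{1/2}$ and $|\operatorname{div}X_s|\le CLs^{-1/2}$. This gives (A3).

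The field $\operatorname{div}X_\rho$ has covariance at most $C/(|x-y|+\rho)$. Its integral over a segment of length at most $2\ell$ is therefore Gaussian with variance at most $C\ell L$. This integral is Lipschitz in the endpoints, with a constant polynomial in $1/\varepsilon$. A union bound over a net of polynomial size shows that all such integrals in $B_2$ are at most $CL\sqrt\ell$ in absolute value.

Let $I$ be a chord of $S$ parallel to $\tau_S$, and let $I^*\supset I$ be the corresponding chord of $S^*$. Integration by parts gives

$$\Big|\int_I\psi\operatorname{div}X_\rho\Big|\le CL\sqrt\ell\Big(\ell^{-1}\int_{I^*}|\psi|+\operatorname{Var}_{I^*}\psi\Big).$$

Integrating over the chords and summing over $S$ proves (A4). ∎

We work on this event from now on. Put $\mathcal G(\psi)=\varepsilon\zeta(\psi)-\int U\psi$. Minimality and convexity give

$$\Theta(u)-\Theta(z)\le\mathcal G(u-z)\qquad(z\in\mathcal X).\tag{A5}$$

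For $\psi\in C_c^\infty(\Omega)$, take $z=u\pm s\psi$ and let $s\to0$. With $\nabla u$ the absolutely continuous part of $Du$, we obtain

$$|\mathcal G(\psi)|\le C\int F'(|\nabla u|)\,|\nabla\psi|.\tag{A6}$$

Next let $\sigma(u)$ be $u-c$, $\max(u-c,0)$ or $\min(u-c,0)$. Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$. Taking $z=u-\chi^2\sigma(u)$ gives

$$\int\chi^2\,\mathbf F(D\sigma(u))\le\int\mathbf F\big(2\sigma(u)\nabla\chi\big)+\mathcal G\big(\chi^2\sigma(u)\big).\tag{A7}$$

Indeed, where $\chi\sigma(u)\ne0$, the gradient $\nabla z$ is a convex combination of $\nabla u$ and $-2\sigma(u)\nabla\chi/\chi$, with weights $1-\chi^2$ and $\chi^2$. Also $\chi^2\mathbf F(\xi/\chi)\le\mathbf F(\xi)$ by (4).

Here and below, pointwise computations of this kind are made for smooth $u$. They extend to $BV$ by mollification, under which the weighted integrals of $\mathbf F(Du)$ converge, and by lower semicontinuity of $\Theta$ [12].

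## Appendix B: Proof of Theorem 1, Part 1

Put

$$w=\varepsilon^{\kappa_\alpha},\qquad r=(\varepsilon^2/w)^{1/3},\qquad \tau=\sqrt w/r,\qquad a=1/(w\tau).$$

Since $1/2\le\kappa_\alpha<8/13$, we have $w\le r\le\sqrt w$. The value of $\kappa_\alpha$ gives $a^\alpha=1/r$.

The ratio $\varphi(aT)/\varphi(T)$ is continuous in $T$. It tends to $a^2$ as $T\to0$, and its infimum is at most $a^\alpha$ by (5). Choose $T$ for which it is within a factor 2 of $a^\alpha$. Take $\delta=\tau/T$, and choose $\lambda$ so that $F(1/w)=w$.

For each of the two pairs $(t,G)=(w,1/w)$ and $(t,G)=(r,\tau)$, set $E=G^2t^3$. Thus $E=w$ or $E=wr$, and

$$E/2\le F(G)\le2E,\qquad \varepsilon^2\le Et^2.\tag{B1}$$

We shall bound the energy of $u$ locally at both scales. The following lemma controls the nonlocal part of the data term.

*Lemma 2:* For each $\eta>0$ there is a $\vartheta>0$ with the following property. Let $\ell\le\vartheta$, and let $m=1+c_0(d+\ell)^{-1/2}$ with $0\le c_0\le1$. Let $V$ be the Newtonian potential of a function in $L^2(\Omega)$. Suppose that, for all $x\in\bar\Omega$,

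$$\int_{\mathbb B_\ell(x)}|\nabla V|^2\le\ell\,m(x)^2,\qquad \int_{B_\ell(x)\cap\Omega}V^2\le\vartheta\ell^2m(x)^2.$$

Then $\int_{\mathbb B_{2\ell}(x)}V^2\le\eta\,\ell^3m(x)^2$ for all $x\in\bar\Omega$.

*Proof:* Rescale $\mathbb B_\ell(x)$ to the unit ball and divide $V$ by $m(x)$. Along any sequence with $\vartheta\to0$, these functions are bounded in $H^1$. Along a subsequence, the rescaled discs converge to a plane or half-plane $\Pi$. The functions converge in $L^2$, and locally uniformly off $\Pi$. The limit is harmonic off $\Pi$, has zero trace on $\Pi$, and has Dirichlet integral at most one.

The absolute value of the limit is subharmonic, hence bounded on $\mathbb B_{3/4}$. In any ball centered on $\Pi$, the harmonic measure of $\Pi$ is bounded below on the concentric ball of half the radius. Iterating this, the limit is at most $C\operatorname{dist}(\cdot,\Pi)^c$ in absolute value on $\mathbb B_{1/2}$, with absolute constants.

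Given $\eta_1>0$, we can therefore fix $s<1/4$, and then $\vartheta$, so that:

- $|V|\le\eta_1m$ on the surface $\Sigma$ at distance $s\ell$ from $\bar\Omega$;
- the integral of $V^2$ over the part of $\mathbb B_{\ell/2}(x)$ inside $\Sigma$ is at most $\eta_1^2\ell^3m(x)^2$.

Here $m$ is evaluated at the projection onto the image plane.

It remains to bound $V$ outside $\Sigma$. Let $m_1$ equal $m-1$ on the disc of radius $1-1/(2K)$, and zero elsewhere. By (A1), its integral is bounded and its maximal function is at most $Cm$.

Extend $m_1$ to both half-spaces by the Poisson kernel. Off $\bar\Omega$, the Laplacian of this extension is a nonnegative density $O(|x|^{-3})$ on the image plane. Add the bounded potential that cancels this density, and add 1. The result $H$ is harmonic off $\bar\Omega$. It satisfies $1\le H\le Cm$ everywhere and $H\ge cm$ on $\Sigma$.

Since $V$ tends to zero at infinity, the maximum principle gives $|V|\le C\eta_1m$ outside $\Sigma$. Taking $\eta_1$ small finishes the proof. ∎

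*Lemma 3:* There is a constant $\Lambda$ with the following property. For either pair $(t,G)$, put $\ell=\Lambda t$ and $m=1+wE^{-1/2}(d+\ell)^{-1/2}$. Then, for all $x\in\bar\Omega$,

$$\mathcal E(x):=\int_{\mathbb B_\ell(x)}|\nabla U|^2+\int_{B_\ell(x)}F(|\nabla u|)\le L^{12}\ell^2E\,m(x)^2.\tag{B2}$$

*Proof:* Since $\alpha>1$, the function $F$ is superlinear and $Du$ has no singular part. Let $M$ be the larger of $L^{12}$ and $\sup\mathcal E/(\ell^2Em^2)$, which is finite. Fix $x$ and put $N=M\ell^2Em(x)^2$. It suffices to prove $\mathcal E(x)\le N/2$.

Below, constants do not depend on $\Lambda\ge10$. Unmarked integrals are over $B_{2\ell}(x)\cap\Omega$ or its $4t$-neighborhood. These sets are covered by boundedly many of the balls in (B2), on which $m$ is comparable to $m(x)$.

*Step 1: an energy inequality.* Let $g=f*k_w$ and $y=u-g$. Let $\chi$ be a cutoff between $\mathbb B_\ell(x)$ and $\mathbb B_{2\ell}(x)$.

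The functions $f-g$ and $\nabla g$ contribute only when $d(x)\le4\ell$, and in that case $w^2\ell\le CN/M$. Hence (A1) gives, for $s\le t$,

$$\int F(|\nabla g|)+\|R(\chi(f-g))\|^2+s\int|(f-g)*k_s|^2\le CLN/M.\tag{B3}$$

Apply (A5) with $z=u-\chi^2y$, and use convexity as in (A7). By (A2),

$$4\pi\int U\chi^2v=\int_{\mathbb R^3}|\nabla(\chi U)|^2-\int_{\mathbb R^3}U^2|\nabla\chi|^2,$$

$$\Big|\int U\chi^2(f-g)\Big|\le C\|\nabla(\chi U)\|_2\,\|R(\chi(f-g))\|.$$

It follows that

$$\mathcal E(x)\le C\Big[\ell^{-2}\!\int_{\mathbb B_{2\ell}(x)}\!U^2+\int F(|y|/\ell)+\varepsilon|\zeta(\chi^2y)|+LN/M\Big].\tag{B4}$$

Testing (A2) with a bump of radius $s\le t$ gives

$$|v*k_s(x')|^2\le Cs^{-3}\int_{\mathbb B_s(x')}|\nabla U|^2.\tag{B5}$$

Together with (B3), this yields

$$\int F(|\nabla y|)+s\int|y*k_s|^2\le CN.\tag{B6}$$

*Step 2: the first term of (B4).* By (4) and (B1), $F'(b)^2\le Ct^3(F(b)+E)$ for all $b\ge0$. Cover $B_\ell(x)\cap\Omega$ by cells of side $t$. Near each cell, choose a bump $\psi$ of unit mass and scale $t$, supported in $\Omega$. By (A3) and (A6),

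$$\Big(\int U\psi\Big)^2\le CL^2Et+Ct^{-1}\int_{\operatorname{supp}\psi}F(|\nabla u|).$$

The trace Poincaré inequality bounds the integral of $|U-\int U\psi|^2$ over the cell by $Ct\int_{\mathbb B_{4t}}|\nabla U|^2$. Summing over the cells gives $\int_{B_\ell(x)\cap\Omega}U^2\le CtN$.

This holds for every $x$. For large $\Lambda$, Lemma 2 therefore applies to $V=U/\sqrt{M\ell E}$. The first term of (B4) is then at most $\eta N$, with $\eta$ as small as we wish.

*Step 3: the second term.* Split $y=(y-y*k_t)+y*k_t$. Use Jensen's inequality on the first part, and $F(b)\le C(E+t^3b^2)$ on the second. By (B6),

$$\int F(|y|/\ell)\le\Lambda^{-1}\int F(|y|/t)\le CN/\Lambda.$$

*Step 4: the noise.* The inequality $b\le G(1+F(b)/F(G))$ and (B6) give

$$\int|\nabla y|\le CGN/E,\qquad \int|y|\le CsGN/E+C\ell\sqrt{N/s}.$$

Apply (A3) with $s=t/L^4$. By (B1),

$$\varepsilon|\zeta(\chi^2y)|\le CN/L+CL^5\sqrt{\ell^2EN}\le CN/L.$$

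Thus $\mathcal E(x)\le C(\eta+1/\Lambda+1/L)N\le N/2$. ∎

We now prove the theorem. Let $S$ be a cell of side $t$, and let $G_S$ be the mean of $|\nabla u|$ on the tripled cell $3S$. The Sobolev–Poincaré inequality gives

$$\int_S|u-u*k_t|^2\le Ct^4G_S^2.\tag{B7}$$

First consider the region $d\ge3w/r$, and take $t=r$. There $m\le C$ and $f*k_r=f$. Lemma 3 gives $G_S\lesssim\tau$. By (B5) and (B7), the integral of $v^2$ over this region is $\lesssim E/r+r^2\tau^2=2w$.

Next consider the region $d<3w/r$. Summing (B2) with $t=r$ shows that the total energy near this region is

$$\lesssim\int_{d<Cw/r}\Big(wr+\frac{w^2}{d+r}\Big)\lesssim w^2.$$

Use cells of side $w$. Lemma 3 with $t=w$ gives $G_S\lesssim1/w$, so $(wG_S)^2\lesssim F(G_S)/w$ by (4). The right side of (B7) is then $\lesssim w^{-1}\int_{3S}F(|\nabla u|)$.

Since $u-g=(u-u*k_w)+v*k_w$, this and (B5) show that the integral of $|u-g|^2$ over the region is $\lesssim w^2/w=w$. Finally, $\|g-f\|_2^2\le Cw$. ∎

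## Appendix C: Proofs of the Lower Bounds

Constants may now depend on $f$. Suppose that $\|v\|_2^2\le e=\varepsilon^\kappa$ for some $\lambda,\delta$. Decreasing $\kappa$ weakens this hypothesis. We may thus assume $\kappa_\alpha<\kappa<2/3$ for Theorem 1, and $2/3<\kappa<0.7$ for Theorem 2. None of the random events below depends on $\lambda$ or $\delta$.

In this appendix, $\nabla U$ is the gradient within the image plane. Plancherel's theorem shows that the measure $\mu=(v^2+|\nabla U|^2)\,dx$ has mass at most $Ce$.

Let $\chi$ be a cutoff between $B_t$ and $B_{2t}\subset\Omega$. Suppose that $|u-c_0|^2+|\nabla U|^2$ has mean at most $CA^2$ on $B_{2t}$, for some constant $c_0$. Put

$$G=t^{-2}\int\chi^2|Du|,\qquad \bar E=t^{-2}\int\chi^2\mathbf F(Du).$$

Apply (A7) to $u-c$, with $c$ chosen so that $\int\chi^2(u-c)=0$. Use the concavity of $F(\sqrt{\,\cdot\,})$, Poincaré's inequality for $U$, and (A3). For $\rho\le s\le t$ we obtain

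$$cF(G)\le\bar E\le C\big[F(A/t)+tA^2+\varepsilon L(As^{-1/2}+Gs^{1/2})\big],\tag{C1}$$

where the first inequality is Jensen's.

### 1) Flat regions

Put $r=(\varepsilon^2/e)^{1/3}$ and $\tau=\sqrt e/r$. We claim that

$$F'(\tau)\gtrsim\varepsilon\sqrt r.\tag{C2}$$

Let $t=rL^{-4/3}$. Place about $t^{-2}$ disjoint discs $B_{2t}$ in a fixed region where $f$ is constant. In each $B_t$, place a rescaled copy $\psi$ of a fixed smooth bump with zero mean.

Each $\zeta(\psi)$ is Gaussian with variance $ct^3$. By Markov's inequality, with high probability at least half of them satisfy $|\zeta(\psi)|\ge t^{3/2}/L$. Among these discs, choose one with $\mu(B_{2t})\le Cet^2$. On this disc,

$$\Big|\int U\psi\Big|\le C\sqrt e\,t^3=C\varepsilon t^{3/2}/L^2.$$

From (A6) and $F'(b)\le F'(G)(1+b/G)$, we get

$$F'(G)\ge c\,\varepsilon\sqrt t/L,\qquad F(G)\ge c\,\varepsilon\sqrt t\,G/L.$$

Now use (C1) with $A=\sqrt e$ and $s=t/L^6$. If $G\ge L^6A/t$, every term on its right side is at most $CF(G)/L$, which is impossible. Hence $G\le L^6A/t\lesssim\tau$, and (4) gives (C2).

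### 2) Proof of Theorem 1, Part 2

Fix $q\in(1,\alpha)$. We claim that

$$F(1/e)\le L^3e.\tag{C3}$$

Let $h=Le$. Place about $1/h$ disjoint discs $B_{2h}$ along an arc where $f$ jumps, away from $\mathcal C$. One of them has $\mu(B_{2h})\le Ceh$. Let $f_0$ be the step obtained by replacing the arc with its tangent at the center. Then

$$\int_{B_{2h}}|u-f_0|^2\le C(eh+h^3)\le Ceh.$$

Consider the rectangle of length $h$ and half-width $C_1e$ along the tangent. If $C_1$ is large, the means of $u$ on its two halves differ by at least half the jump. The variation of $u$ in the rectangle is therefore at least $ch$. Jensen's inequality gives $\bar E\ge cF(1/e)/L$.

Apply (C1) with $t=h$, $A=1$ and $s=e$. By (5), $F(1/h)\le CL^{-q}F(1/e)=o(\bar E)$. We also have $\varepsilon\le e^{3/2}$ and $eG\le1+F(G)/F(1/e)$. Hence

$$\bar E\le CLe\big(1+\bar E/F(1/e)\big).$$

If (C3) failed, this would give $cL^2e\le\bar E\le CLe$. So (C3) holds.

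By (C2), $F(\tau)\gtrsim er$. Combining this with (C3) and (5) gives

$$c\,(e\tau)^{-q}\le F(1/e)/F(\tau)\lesssim1/r.$$

In terms of exponents, $q(11\kappa-4)/6\le(2-\kappa)/3$. Equivalently, $\kappa\le(4q+4)/(11q+2)$. For $q$ close to $\alpha$, this contradicts $\kappa>\kappa_\alpha$. ∎

### 3) Proof of Theorem 2, Part 2

Let $h=\varepsilon^{\kappa'}$ with $2/3<\kappa'<\kappa$. Then $\tau\le1/h$, and $r/h$ is a negative power of $\varepsilon$. By (C2),

$$\Lambda:=F'(1/h)/(\varepsilon\sqrt h)\ge\varepsilon^{-c}.$$

*Choice of a disc.* Choose a subarc, away from $\mathcal C$, whose tangents stay away from the directions $\pm n_j$. Let $f_-<f_+$ be the values of $f$ on its two sides. Place about $1/h$ disjoint discs of radius $8h$ along it.

In each disc, use tangential and normal coordinates $(x_1,x_2)$ in units of $h$. Let $f_0=f_-$ for $x_2<0$ and $f_0=f_+$ for $x_2>0$.

Fix $\beta\ge1$ so large that $\beta x_2^2-x_1^2$ is convex in every direction $n_j$, in all the discs. Put $s_0=1/(2\beta)$ and $Q=(-1,1)\times(-s_0,s_0)$. Define

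$$b_0=s_0/4+x_2+\beta x_2^2-x_1^2,$$

$$b=f_-+(f_+-f_-)\,b_0(x_1,x_2),\qquad b'=f_+-(f_+-f_-)\,b_0(x_1,-x_2).$$

The function $b_0$ is positive at the origin, at most $7/8$ on $Q$, and negative on the bottom and lateral sides of $Q$. The functions

$$\psi_0=(b-f_0)_+1_Q,\qquad \psi_0'=(f_0-b')_+1_Q$$

are nonzero mirror images of each other, supported on opposite sides of $x_2=0$.

Let $\tilde\zeta(\psi)=h^{-3/2}\zeta(\psi(\cdot/h))$. The variables $\tilde\zeta(\psi_0-\psi_0')$, one for each disc, are centered Gaussians with a common positive variance that does not depend on $h$. The covariance between the $i$th and the $j$th is $O(1/|i-j|)$. By Chebyshev's inequality, with high probability a fixed positive fraction of them satisfy

$$\tilde\zeta(\psi_0-\psi_0')\ge1.\tag{C4}$$

Among these discs, choose one whose $\mu$-mass is at most $Ceh$.

Divide all energies by $\varepsilon h^{3/2}$. Then (A3) and (A5)–(A7) hold in the new coordinates with noise level one, with

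$$\tilde U=\sqrt h\,U/\varepsilon,\qquad \tilde F(t)=\sqrt h\,F(t/h)/\varepsilon,\qquad \tilde F'(1)=\Lambda.$$

Moreover,

$$\int_{B_8}\big(|u-f_0|^2+|\nabla\tilde U|^2\big)\le\varepsilon^c.\tag{C5}$$

*Uniform bounds on $u$.* Apply (C1) with $t=4h$, $A=1$ and $s=h$, and use $F(G)\ge F'(1/h)(G-1/h)$. This gives $G\le C/h$. In the new coordinates, $|Du|(B_4)\le C$. Then (A6) bounds the mean of $\tilde U$ by $C\Lambda$, and so $\|\tilde U\|_{L^4(B_4)}\le C\Lambda$.

Now apply (A7) with $\chi$ supported in $B_4$ and $\sigma$ one of the two truncations. Write $\psi=\chi^2\sigma(u)$ and $\mathcal A=\{\sigma(u)\ne0\}\cap\operatorname{supp}\chi$. We have

$$\Lambda(t-1)\le\tilde F(t)\le\Lambda(1+t^2),\qquad |\tilde\zeta(\psi)|\le CL\|D\psi\|,\qquad \Big|\int\tilde U\psi\Big|\le C\Lambda|\mathcal A|^{1/4}\|D\psi\|.$$

If $|\mathcal A|$ is small, the last two terms can be absorbed, and

$$\|\psi\|_2\le C\|D\psi\|\le C\Big(|\mathcal A|+\|\nabla\chi\|_\infty^2\int_{\operatorname{supp}\chi}\sigma(u)^2\Big).$$

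We iterate as De Giorgi did [19]. Take concentric discs and levels that converge geometrically, and let $Y_i$ be the integral of the $i$th squared truncation over the $i$th disc. The inequality gives $Y_{i+1}\le C^{i+1}Y_i^2$. Hence $Y_i\to0$ if $Y_0$ is small.

By (C5), for every fixed $\eta>0$ and small $\varepsilon$, we conclude that

$$f_--\eta\le u\le f_++\eta\ \text{ on }B_3,\qquad |u-f_0|\le\eta\ \text{ on }B_3\cap\{|x_2|\ge\eta\}.$$

In particular, $b<u<b'$ near $\partial Q$. The functions $\psi=(b-u)_+1_Q$ and $\psi'=(u-b')_+1_Q$ thus have compact support in $Q$.

*Perturbations that cost nothing.* Where $\psi>0$, we have $u+\psi=b$. By convexity,

$$\Theta(u+\psi)-\Theta(u)\le\sum_j\int\tilde F'(n_j\cdot\nabla b)\;n_j\cdot D\psi\le0.$$

The last inequality holds because $\psi\ge0$ and $\tilde F'(n_j\cdot\nabla b)$ is nondecreasing along every line of direction $n_j$. In the same way, $\Theta(u-\psi')\le\Theta(u)$.

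By (A5), $\mathcal G(\psi)\le0\le\mathcal G(\psi')$. Put $\vartheta=\int\psi/\int\psi'$, which is $1+O(\varepsilon^c)$. Then $\mathcal G(\psi-\vartheta\psi')\le0$.

The function $\psi-\vartheta\psi'$ has zero mean. By (C5) and Poincaré's inequality, its integral against $\tilde U$ is $O(\varepsilon^c)$. It has bounded variation, and it differs from $\psi_0-\psi_0'$ by $O(\varepsilon^c)$ in $L^1$. Applying (A3) to the difference, we get $\tilde\zeta(\psi_0-\psi_0')\le o(1)$. This contradicts (C4). ∎

## Appendix D: Proofs for Index One

### 1) Reduction to total variation

Let $\mathrm{TV}(u)$ denote $\sum_j\|n_j\cdot Du\|$ in the clique model and $\|Du\|$ in the isotropic model. For $\gamma\in[\varepsilon L^2,1]$, let $J_0$ be the criterion (2) with $\Theta=\gamma\,\mathrm{TV}$.

*Lemma 4:* If $\alpha=1$, there are $\lambda,\delta$, depending only on $\varepsilon$, $\gamma$ and $\varphi$, for which $J_0(u)\le\inf J_0+C\varepsilon^{20}$.

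*Proof:* Let $N=\varepsilon^{-100}$. By (5), there is a $T$ with $\varphi(NT)\le(1+1/N)N^2\varphi(T/N)$. Take $F(t)=\gamma\varphi(Tt)/\varphi(T)$. Since $F(t)/t$ is nondecreasing,

$$F(t)\le(1+1/N)\gamma t\quad(0\le t\le N),\qquad F(t)\ge\frac{\gamma(t-1/N)}{1+1/N}\quad(t\ge0).$$

From $J(u)\le J(0)$ and (A3) we get $\|Du\|\le C/\gamma$. Hence $J_0(u)\le J(u)+C/N$.

Let $u_0$ minimize $J_0$. Comparison with $f$ gives $\|Du_0\|\le C$. Shrink $u_0$ in space by the factor $1-\rho$, and convolve with $k_\rho$. The result $z$ belongs to $\mathcal X$, and

$$\mathrm{TV}(z)\le\mathrm{TV}(u_0),\qquad |\nabla z|\le C\rho^{-2}\le N,\qquad \|z-u_0\|_1\le C\rho,\qquad \|z-u_0\|_{4/3}\le C\rho^{1/2}.$$

Therefore $J(u)\le J(z)\le J_0(u_0)+C\rho^{1/2}$. ∎

We use these parameters from now on. Comparison with $f$ gives

$$\tfrac12\|Rv\|^2+\gamma\big(\mathrm{TV}(u)-\mathrm{TV}(f)\big)\le\varepsilon\zeta(v)+C\varepsilon^{20}.\tag{D1}$$

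By (A3), it follows that $\|Du\|+\|v\|_2\le C$.

### 2) Three auxiliary inequalities

Let $\nu$ be the unit normal on each arc, oriented so that $Df=\nu|Df|$.

*Lemma 5:* For $0<a<1$ and $z\in\mathcal X$,

$$\mathrm{TV}(z)-\mathrm{TV}(f)\ge c\int\min(d/a,1)\,|Dz|-Ca-\frac Ca\int_{d<a}|z-f|.\tag{D2}$$

*Proof:* In the clique model, define on $\Gamma$

$$\xi_j=\min(d_0/a,1)\,\max\big(-1,\min(1,n_j\cdot\nu/a)\big).$$

By b) and c), this function is $(C/a)$-Lipschitz. Extend it to the plane with the same Lipschitz constant, and truncate it so that $|\xi_j|\le(1-d/a)_+$. Then

$$\|n_j\cdot Dz\|\ge\int\min(d/a,1)\,|n_j\cdot Dz|+\int\xi_j\,n_j\cdot Df+\int\xi_j\,n_j\cdot D(z-f).$$

The middle term is at least $\|n_j\cdot Df\|-Ca$. Integrate the last term by parts, and sum over $j$. In the isotropic model, use the vector field $\min(d_0/a,1)\nu$ in the same way. ∎

Let $\bar u$ be $u$ clipped to $[-K,K]$. The coarea formula gives $\mathrm{TV}(u-\bar u)=\mathrm{TV}(u)-\mathrm{TV}(\bar u)$. Applying (D2) to $\bar u$, and then the Sobolev inequality, we obtain

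$$\|u-\bar u\|_2\le C\Big(\big(\mathrm{TV}(u)-\mathrm{TV}(f)\big)_++a+a^{-1}\int_{d<a}|v|\Big).\tag{D3}$$

Next let $n$ be the number of points of $\mathcal C$. Following [15], define on $\mathbb R^3$

$$\Phi(x)=\sum_{c\in\mathcal C}|x-c|^{-1},\qquad \omega=1/\Phi,$$

and put $\mathcal Q=\langle Rv,R(\omega v)\rangle$. The weight $\omega$ is 1-Lipschitz, and $d_0/n\le\omega\le d_0$.

*Lemma 6:* We have $\mathcal Q\ge0$. For every $\Psi\in C_c^\infty(\mathbb R^3\setminus\mathcal C)$,

$$4\pi\Big(\int v\Psi\Big)^2\le\mathcal Q\int_{\mathbb R^3}\frac{|\Phi\nabla\Psi-\Psi\nabla\Phi|^2}{\Phi}.\tag{D4}$$

*Proof:* Both sides are continuous for $v\in L^2(\Omega)$. We may therefore take $v$ smooth and supported away from $\mathcal C$. The function $Y=U/\Phi$ vanishes on $\mathcal C$ and tends to $Y_\infty=n^{-1}\int v$ at infinity.

We have $\nabla U\cdot\nabla Y=\Phi|\nabla Y|^2+\frac12\nabla\Phi\cdot\nabla Y^2$, and $\Phi$ is harmonic off $\mathcal C$. Green's formula gives

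$$4\pi\mathcal Q=\int\nabla U\cdot\nabla Y+4\pi nY_\infty^2=\int\Phi|\nabla Y|^2+2\pi nY_\infty^2.$$

Since $\int\nabla\Phi\cdot\nabla(Y\Psi)=0$, identity (A2) becomes

$$4\pi\int v\Psi=\int\nabla Y\cdot(\Phi\nabla\Psi-\Psi\nabla\Phi).$$

The Cauchy–Schwarz inequality proves (D4). ∎

*Lemma 7:* For small $\eta>0$ and $\rho<a\le2$,

$$\int_{d<a}|v|\le C\eta\int_{d<2a}d\,|Du|+C_\eta L\min\big(\|Rv\|,\sqrt{\mathcal Q}\big)+C\rho^{1/2}.\tag{D5}$$

*Proof:* The set $\{d\le\rho\}$ contributes at most $C\rho^{1/2}$. Cover $\Omega\cap\{\rho<d<a\}$ by disjoint dyadic squares $S$ whose sides $r_S$ are comparable to $\eta d$.

Let $\chi_S$ be a smooth bump of height one, supported in the cube whose middle section is $S$. Since $f$ is constant on $S$, Poincaré's inequality gives

$$\int_S|v|\le Cr_S|Du|(S)+C\Big|\int v\chi_S\Big|.$$

With suitable signs, $\sum_S|\int v\chi_S|=\int v\Psi$ for $\Psi=\sum_S\pm\chi_S$. Summing (A1) over the dyadic values of $d$ and $d_0$ gives

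$$\sum_Sr_S\le C_\eta L,\qquad \sum_S\frac{r_S}{\operatorname{dist}(S,\mathcal C)}\le C_\eta L^2.$$

Up to a constant, the first sum bounds $\int|\nabla\Psi|^2$, and the second bounds the integral on the right of (D4). Now apply (A2) and (D4). ∎

### 3) Proof of Theorem 2, Part 1

Take $\gamma=\varepsilon L^2$ and $a=\varepsilon^{1/3}$. Put

$$I=\int_{d<2a}|v|,\qquad \mathcal B=\int\min(d/a,1)\,|Du|,\qquad \chi=\min\big(1,(2-d/a)_+\big).$$

Then $\|D((1-\chi)v)\|\le\mathcal B+I/a$ and $\|D(\chi v)\|\le C+I/a$. Apply (A3) to $(1-\chi)v$ with $s=1$, and to $\chi v$ with $s=a^2$. This gives

$$|\zeta(v)|\le CL(\mathcal B+I/a+a).$$

From (D1) and (D2), and then from (D5), we obtain

$$\|Rv\|^2+\gamma\mathcal B\le C\gamma(a+I/a),\qquad I\le C\eta a\mathcal B+C_\eta L\|Rv\|+C\rho^{1/2}.$$

Choose $\eta$ small. It follows that $\|Rv\|^2+\gamma\mathcal B\lesssim\gamma a+\gamma^2/a^2\lesssim a^4$. Hence $\mathcal B\lesssim a$ and $I\lesssim a^2$.

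By the Sobolev inequality, $\|(1-\chi)v\|_2\lesssim a$. By (D1), $\mathrm{TV}(u)-\mathrm{TV}(f)\lesssim a$, so (D3) gives $\|u-\bar u\|_2\lesssim a$. Finally, $\int_{d<2a}|\bar u-f|^2\le2KI$. Together these bounds give $\|v\|_2^2\lesssim a^2=\varepsilon^{2/3}$. ∎

### 4) Proof of Theorem 3

Take $\gamma=\varepsilon^{4/5}L$. By b) and c), the field $\omega\nu$ is Lipschitz on $\Gamma$. Extend it to a Lipschitz field on the plane, and project it at each point onto the disc of radius $\omega-d/n\ge0$. The resulting field $Z$ is Lipschitz, and

$$Z=\omega\nu\ \text{ on }\Gamma,\qquad |Z|\le\omega-d/n.$$

Write $Du=\nu_u|Du|$ and put $\mathcal B=\int(\omega-Z\cdot\nu_u)\,|Du|$. Then

$$\int\big(d+|\omega\nu_u-Z|^2\big)|Du|\le C\mathcal B,\qquad \int\omega\,(|Du|-|Df|)=\mathcal B-\int v\operatorname{div}Z.\tag{D6}$$

In Lemma 4, compare $u$ with $z=u-s\omega v$, where $s=\varepsilon^{10}$. The product rule gives

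$$\|Dz\|\le\int(1-s\omega)|Du|+s\int\omega|Df|+s\|v\|_1.$$

Dividing the comparison by $s$ and using (D6), we get

$$\mathcal Q+\gamma\mathcal B\le C\gamma\|v\|_1+\varepsilon\zeta(\omega v)+C\varepsilon^{10}.\tag{D7}$$

Apply (A4) with $\ell=\sqrt\gamma$, choosing $\tau_S$ orthogonal to the value of $Z$ at the center of $S$. On $S^*$ we have

$$\omega|\tau_S\cdot\nu_u|\le|\omega\nu_u-Z|+C\ell,\qquad \omega|\tau_S\cdot Df|\le C\ell\,|Df|.$$

By (D6) and the Cauchy–Schwarz inequality,

$$\sum_S|\tau_S\cdot D(\omega v)|(S^*)\le C\big(\sqrt{\mathcal B}+\ell+\|v\|_1\big).$$

Since $\varepsilon L\ell^{-1/2}=\gamma L^{-1/4}$, it follows that

$$\varepsilon|\zeta(\omega v)|\le C\gamma L^{-1/4}\big(\|v\|_1+\mathcal B+\gamma\big).$$

Inequalities (D7) and (D5) now give

$$\mathcal Q+\gamma\mathcal B\le C\gamma\|v\|_1+C\gamma^2,\qquad \|v\|_1\le C\eta\mathcal B+C_\eta L\sqrt{\mathcal Q}+C\rho^{1/2}.$$

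For small $\eta$, we conclude that $\mathcal Q\le C\gamma^2L^2$ and $\mathcal B+\|v\|_1\le C\gamma L^2$.

By (D1) and (A3) with $s=\gamma$, we have $\mathrm{TV}(u)-\mathrm{TV}(f)\lesssim\sqrt\gamma$. Then (D3) with $a=\sqrt\gamma$ gives $\|u-\bar u\|_2^2\lesssim\gamma$. Also $\|\bar u-f\|_2^2\le2K\|v\|_1$. This proves part 1.

For part 2, start from the indicator of a fixed square. Along one side, place about $1/\ell$ disjoint smooth bumps of length $\ell$ and height $c\ell^2$, each of which may be present or absent. All the resulting images belong to $\mathcal F_K$.

Switching one bump changes the image by $c'\ell^3$ in squared norm, and its projections by at most $C\ell^5\log(1/\ell)$ in squared norm. Take $\ell^5=\varepsilon^2/L$. Assouad's lemma [20] then gives an expected squared error of at least $c\ell^2$ for some image of the family.

Projecting an estimator onto the family at most doubles its error, and the family has squared diameter $O(\ell^2)$. The squared error therefore exceeds $c\ell^2=c\,\varepsilon^{4/5}L^{-2/5}$ with probability at least $c$. ∎
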